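# A Logarithmic Obstruction to the 1/t Rate in Quasi Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $1/t$ rate of quasi-stochastic approximation rests on the assumption that time integrals of the centered vector field stay bounded. We show that no probing signal of bounded speed whose ergodic law has a density on $\mathbb R^m$, $m\ge2$, can guarantee this for all $C^{m-1}$ fields. Fix such a signal, any positive gain, and any $\varepsilon(t)\to0$. After a generic additive $C^{m-1}$ perturbation of a Lipschitz field, the error is not $O(\varepsilon(t)\sqrt{\log t}/t)$, except possibly from one initial condition. Sinusoids attain the order $\sqrt{\log t}/t$ under growth and contraction conditions on the field. Polyak–Juditsky averaging does not restore the $1/t$ rate, even in a scalar model.**

**If a signal of bounded speed gives bounded integrals for all Lipschitz fields, then its law is concentrated on a null set for the Hausdorff gauge $r^2\sqrt{\log(1/r)}$. An example shows that the power of the logarithm cannot be increased.**

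## I. Introduction

Quasi-stochastic approximation (QSA) seeks a root $\vartheta^*$ of $\bar f(\theta)=\int f(\theta,y)\,\pi(dy)$ by solving
$$\tfrac{d}{dt}\vartheta(t)=a(t)f(\vartheta(t),\xi(t)),\tag{1}$$
where $a$ is a gain and $\xi$ is a deterministic probing signal in $\mathbb R^m$ with ergodic law $\pi$. The quality of the signal is measured by the *remainder*
$$R_T(h)=\int_0^Th(\xi(t))\,dt-T\int h\,d\pi .\tag{2}$$

Shirodkar and Meyn [16] prove convergence of (1), and the rate $1/t$ for linear models, with and without the averaging of Polyak and Juditsky [12]. Their assumption (A3) is the bounded remainder condition
$$\sup_{T>0}\|R_T(f(\theta,\cdot))\|\le b_0(1+\|\theta\|),\qquad\theta\in\mathbb R^d,\tag{3}$$
which they regard as a mild strengthening of ergodicity. Their numerical examples have a scalar probe built from a triangular wave, and periodicity then gives a bounded remainder for every bounded function. The same assumption appears in [1]. Later work treats nonlinear models [3] and obtains rates close to $1/t^2$ by averaging [8]. It does so by assuming solutions to Poisson's equation, whose existence is verified for analytic fields and special frequencies [8], [9].

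This paper asks whether the design of the signal alone can deliver (3) when $m\ge2$. In continuous time a signal can always be sped up, so we require its speed to be bounded. No other structure, such as quasi-periodicity, is assumed.

If $\pi$ has a density, a volume argument rules out (3) for some fields of smoothness below $m-1$. At smoothness $m-1$, which includes Lipschitz fields with a planar probe, it gives only a constant lower bound on the remainder. We show that the worst-case remainder over the unit ball of $C^{m-1}$ nevertheless reaches order $\sqrt{\log T}$ for every signal, and that this order is attained. The loss passes to (1) for every positive gain.

The question belongs to the theory of irregularities of distribution. For *sequences*, unbounded remainders are classical: see Roth [14] and Halász [6]. Graham [5] gives the sharp bound for Lipschitz test functions on the interval and the circle. For *curves*, Drmota [4] gave lower bounds on the discrepancy of families of sets in terms of arc length. Borda [2] then showed that algebraic linear flows have bounded remainder for all axis-parallel boxes in every dimension, so the classical obstruction disappears for that test class. Theorem 2.1 shows that it returns for $C^{m-1}$ test functions. To our knowledge this is the first logarithmic lower bound for these functions that holds for all curves. It also covers singular laws, for which it identifies a sharp threshold.

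The proof tests against Haar functions in time, following Roth. Halász combined such test functions in a Riesz product with imaginary coefficients. Here the quantity to be kept bounded is an array of derivatives, and we use a product of matrices with skew-symmetric increments. The underlying idea, that orthogonal increments cost only their squares, also appears in Nash's isometric embeddings [10]. The passage from a worst-case bound to a single function uses uniform boundedness; compare [11].

Section II proves the lower bound on the remainder. Section III derives rates for QSA, and Section IV constructs signals that attain them. Section V lists open questions, and the technical arguments are in the Appendix.

## II. Unbounded Remainders

Fix an integer $k\ge1$. Let $C^k$ be the Banach space of functions on $\mathbb R^m$ with bounded continuous derivatives up to order $k$, with norm
$$\|h\|_k=\max_{0\le l\le k}\ \sup_x\|\nabla^lh(x)\|.$$
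Here $\nabla^lh$ is the vector of all $m^l$ partial derivatives of order $l$, with the Euclidean norm. For a finite signed measure $\mu$, write $\mu(h)=\int h\,d\mu$ and $\|\mu\|_{-k}=\sup\{|\mu(h)|:\|h\|_k\le1\}$. We regard $R_T$ as a signed measure. The letters $c,C$ denote positive constants that may change from line to line.

The assumptions are as follows.

**(B1)** The signal $\xi$ is bounded, is Lipschitz with constant $V\ge1$, and satisfies $R_T(h)/T\to0$ for every continuous $h$.

**(B2)** For a given $\alpha\ge0$, the probability measure $\pi$ gives positive mass to the set of $x$ for which
$$\limsup_{r\downarrow0}\frac{\pi(B(x,r))}{r^{k+1}\log^\alpha(1/r)}<\infty .$$

**(B3)** The field $f$ is continuous, $\bar f(\vartheta^*)=0$, and for some $\ell>0$,
$$\|f(\theta',y)-f(\theta,y)\|\le\ell\|\theta'-\theta\|\quad\text{for all }\theta,\theta',y.$$

If $m\ge2$ and $\pi$ has a nonzero absolutely continuous part, then (B2) holds with $k=m-1$ and $\alpha=0$, by Lebesgue's differentiation theorem. This is the main case. Positive values of $\alpha$ allow slightly thinner laws.

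The bounds are expressed through
$$\Lambda(t)=\Big(\sum_{1\le j\le\log_2t}j^{-2\alpha}\Big)^{1/2},\qquad t\ge2.$$
This has order $(\log t)^{1/2-\alpha}$ for $\alpha<1/2$, and order $\sqrt{\log\log t}$ for $\alpha=1/2$.

### A. A lower bound for curves

**Theorem 2.1:** Suppose (B2) holds with $\alpha\le1/2$. There are $c,L_0>0$, depending only on $\pi,k,\alpha$, with the following property. If $L\ge L_0$ and $\zeta\colon[0,1]\to\mathbb R^m$ is continuous with length at most $L$, then
$$\int_0^1\Big\|\int_0^u(\delta_{\zeta(v)}-\pi)\,dv\Big\|_{-k}du\ \ge\ c\,\frac{\Lambda(L)}{L}.$$

The parametrization of $\zeta$ is arbitrary, which will allow us to treat every gain. The proof finds a contribution at each dyadic scale and combines them in one test function. The first lemma does the combining.

Let $J$ be a finite interval of integers. For $j\in J$, let $r_j\in(0,1]$, $\sigma_j\ge0$ and smooth functions $\phi_j$ satisfy
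$$r_{j+1}\le2^{-1/k}r_j,\qquad\sum_j\sigma_j^2\le1,\qquad\|\nabla^l\phi_j\|\le r_j^{k-l}\quad(0\le l\le2k).\tag{4}$$
Define matrix functions of $x$, acting on $\mathbb R\oplus\mathbb R^{m^k}$, by
$$A_j=\begin{pmatrix}0&(\nabla^k\phi_j)^{\mathsf T}\\-\nabla^k\phi_j&0\end{pmatrix},\qquad P_j=\prod_{i\in J,\ i\le j}(\mathrm{Id}+\sigma_iA_i).$$
Indices in a product increase from left to right, and an empty product is $\mathrm{Id}$. Let $e$ be the first coordinate vector.

**Lemma 2.2:** Any product of distinct factors $\mathrm{Id}+\sigma_iA_i$ has operator norm at most 2. The function
$$H=\sum_{j\in J}\sigma_j\,(e^{\mathsf T}P_{j-1}e)\,\phi_j\tag{5}$$
satisfies $\|H\|_k\le C_0$, where $C_0$ depends only on $k$ and $m$.

The proof is in Appendix A. We next let $H$ depend on time.

Let $(\nu_s)_{0\le s\le2^n}$ be a measurable family of probability measures, and put
$$\mu_t=\int_0^t(\nu_s-\pi)\,ds.$$
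Let $J\subset\{1,\dots,n\}$, let $w_j\in(0,1]$ be nonincreasing, and set $r_j=(w_j2^{-j})^{1/k}$. Write $\mathcal D_j$ for the dyadic intervals of length $2^j$ in $[0,2^n)$. Given $K\ge1$ and $p>0$, call $I\in\mathcal D_j$ *good* if there is a smooth function $b_I$ such that
$$\|\nabla^lb_I\|\le Kr_j^{-l}\quad(0\le l\le2k),\qquad(\pi-\nu_s)(b_I)\ge p\quad(s\in I).$$

**Lemma 2.3:** If at least half of the intervals in $\mathcal D_j$ are good for each $j\in J$, then
$$C_0\,2^{-n}\int_0^{2^n}\|\mu_t\|_{-k}\,dt\ \ge\ \frac{p}{8K}\Big(\sum_{j\in J}w_j^2\Big)^{1/2}-1.$$

*Proof:* Put $b_I=0$ when $I$ is not good. Let $\chi_I$ equal $1$ on the left half of $I$ and $-1$ on the right half. Define
$$\sigma_j=w_j\Big(\sum_{i\in J}w_i^2\Big)^{-1/2},\qquad\phi_j(t,x)=K^{-1}r_j^k\chi_I(t)b_I(x)\quad(t\in I\in\mathcal D_j).$$
For each $t$ these satisfy (4). Let $H_t$ be given by (5). By Lemma 2.2, it suffices to bound $2^{-n}\int\mu_t(H_t)\,dt$ from below.

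For a bounded function $F$ of $x$, integration by parts gives
$$\int_I\chi_I(t)\mu_t(F)\,dt=\int_I\operatorname{dist}(s,\partial I)\,(\pi-\nu_s)(F)\,ds.\tag{6}$$
The weight on the right has integral $|I|^2/4$. In particular, (6) is at most $\frac12|I|^2\sup|F|$ in absolute value.

Expanding $P_{j-1}$ according to its first factor other than $\mathrm{Id}$ yields
$$H_t=\sum_j\sigma_j\phi_j+\sum_{i<j}\sigma_i\sigma_jF_{ij},\qquad F_{ij}=\phi_j\,e^{\mathsf T}A_i\prod_{i<l<j}(\mathrm{Id}+\sigma_lA_l)\,e.$$
At least $2^{n-j-1}$ intervals of $\mathcal D_j$ are good. Hence (6) gives
$$2^{-n}\int_0^{2^n}\mu_t(\phi_j(t,\cdot))\,dt\ \ge\ 2^{-n}\cdot2^{n-j-1}\cdot\frac{r_j^k}{K}\cdot\frac{4^jp}{4}=\frac{p\,w_j}{8K}.$$

Now fix $i<j$ and $I\in\mathcal D_i$. For $l>i$, the function $\phi_l$ does not depend on $t\in I$. On $I$, therefore, $F_{ij}$ is $\chi_I(t)$ times a function of $x$ bounded by $2r_j^k$. Summing (6) over $I\in\mathcal D_i$ gives
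$$\Big|2^{-n}\int_0^{2^n}\mu_t(F_{ij}(t,\cdot))\,dt\Big|\le2^ir_j^k\le2^{i-j}.$$
By Cauchy–Schwarz, $\sum_{i<j}\sigma_i\sigma_j2^{i-j}\le\sum_{l\ge1}2^{-l}=1$. Adding the two estimates completes the proof. ∎

Good intervals exist because a short arc misses much of $\pi$.

**Lemma 2.4:** Assume (B2) and let $V\ge1$. There are $p,\eta\in(0,1]$, $K\ge1$ and $j_0\geq 1$ such that the following holds with $w_j=\eta j^{-\alpha}$. For each $j\ge j_0$ and each compact arc $S$ of length at most $V2^{j+1}$, there is a smooth $b\colon\mathbb R^m\to[0,1]$ with
$$b=0\ \text{on }S,\qquad\pi(b)\ge p,\qquad\|\nabla^lb\|\le Kr_j^{-l}\quad(0\le l\le2k).$$

*Proof:* By (B2), there are a set $E$ with $\pi(E)=2p>0$ and constants $M,r_*$ such that
$$\pi(B(x,r))\le Mr^{k+1}\log^\alpha(1/r),\qquad x\in E,\ r\le r_*.$$
Write $r=r_j$. Let $b$ be the convolution of the indicator of $\{\operatorname{dist}(\cdot,S)>r\}$ with a standard mollifier supported in the open ball of radius $r$. Then $b=0$ on $S$, and $b=1$ at distance at least $2r$ from $S$. The derivative bounds hold with $K=K(k,m)$.

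The arc is covered by at most $V2^{j+2}/r$ balls of radius $r$. The points of $E$ within $2r$ of $S$ are thus covered by the same number of balls of radius $6r$ centered in $E$. For large $j$, their mass is at most
$$4\cdot6^{k+1}VM\,w_j\log^\alpha(1/r_j).$$
For any fixed $\eta$ we have $\log(1/r_j)\le j$ when $j$ is large. Choose $\eta\le1$ with $4\cdot6^{k+1}VM\eta\le p$, and then choose $j_0$. It follows that $\pi(b)\ge2p-p$. ∎

*Proof of Theorem 2.1:* Take $n$ with $L\le2^n<2L$, and put $\nu_s=\delta_{\zeta(2^{-n}s)}$. The total length is at most $2^n$, so at least half of the intervals in $\mathcal D_j$ carry an arc of length at most $2^{j+1}$. For $j\ge j_0$ these intervals are good, by Lemma 2.4 with $V=1$.

Lemma 2.3 with $J=\{j_0,\dots,n\}$ gives
$$2^{-n}\int_0^{2^n}\|\mu_t\|_{-k}\,dt\ge c\Lambda(2^n)-C.$$
Since $\Lambda$ is unbounded, the constant $C$ can be absorbed for large $L$. The result follows from the identity $\mu_{2^nu}=2^n\int_0^u(\delta_{\zeta(v)}-\pi)\,dv$. ∎

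### B. Failure of the bounded remainder condition

**Corollary 2.5:** Assume (B1).

(i) If (B2) holds with $\alpha\le1/2$, then $\limsup_{T\to\infty}\|R_T\|_{-k}/\Lambda(T)>0$. Moreover, $\sup_T|R_T(h)|=\infty$ for all $h$ outside a meagre subset of $C^k$.

(ii) If $\sup_T|R_T(h)|<\infty$ for every $h\in C^k$, then $\pi$ is concentrated on a set of zero Hausdorff measure for the gauge $r^{k+1}\sqrt{\log(1/r)}$.

*Proof:* Apply Theorem 2.1 to $\zeta(u)=\xi(uT)$ with $L=VT$. This gives $t\le T$ with $\|R_t\|_{-k}\ge c\Lambda(T)$. These times tend to infinity with $T$, because $\|R_t\|_{-k}\le2t$. The Banach–Steinhaus theorem completes (i).

In case (ii), (B2) must fail for $\alpha=1/2$. Thus $\pi$ is concentrated on the set where its upper density for the stated gauge is infinite. Given $M$, the $5r$-covering lemma covers this set by fivefold enlargements of arbitrarily small disjoint balls, each with mass at least $M$ times the gauge of its radius. The Hausdorff measure is therefore at most $C/M$ for every $M$. ∎

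In particular, (3) fails for $f(\theta,y)=-2\theta+h(y)$ with $h$ as in (i). For $k=1$, the quantity $\|R_T\|_{-1}/T$ is a lower bound on the Wasserstein-1 distance between $\pi$ and the normalized occupation measure. For a planar law with a density, that distance exceeds $c\sqrt{\log T}/T$ at arbitrarily large times.

## III. Rates of Convergence

Failure of a sufficient condition need not imply a slower rate. We now show that it does here. Throughout this section $\varepsilon(t)>0$ is any prescribed function tending to zero. The choice $\varepsilon=\Lambda^{-1/2}$ in the next two theorems excludes the rate $1/t$.

Let $\mathcal X$ be the Banach space of maps $h\colon\mathbb R^m\to\mathbb R^d$ with components in $C^k$ and $\pi(h)=0$. Adding $h\in\mathcal X$ to $f$ changes neither $\bar f$ nor the Lipschitz constant in (B3).

**Theorem 3.1:** Assume (B1)–(B3) with $\alpha\le1/2$, and let $a$ be positive and locally integrable. For every $h$ outside a meagre subset of $\mathcal X$, the solution of
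$$\tfrac d{dt}\vartheta=a(t)\big[f(\vartheta,\xi(t))+h(\xi(t))\big]$$
satisfies
$$\limsup_{t\to\infty}\frac{t\,\|\vartheta(t)-\vartheta^*\|}{\varepsilon(t)\Lambda(t)}=\infty\tag{7}$$
for all initial conditions, with at most one exception.

The meagre set may depend on $\xi,a,f$ and $\varepsilon$. Its complement contains perturbations of arbitrarily small norm.

The averaged algorithm of [16] meets the same obstruction in a scalar model. Fix $\kappa>0$ and $\rho\in(0,1)$, and consider
$$\tfrac d{dt}\gamma=\frac{\kappa}{(1+t)^\rho}\big(h(\xi(t))-\gamma\big),\qquad\tfrac d{dt}\vartheta=\frac{\gamma-\vartheta}{1+t}.\tag{8}$$

**Theorem 3.2:** Assume (B1) and (B2) with $\alpha<1/2$, and let $d=1$. For every $h$ outside a meagre subset of $\mathcal X$, every solution of (8) satisfies (7) with $\vartheta^*=0$.

In the other direction, a logarithmic bound on the remainder passes to the nonlinear algorithm without further loss.

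**Theorem 3.3:** Assume (B1) and (B3), and let $a(t)=1/(1+t)$. Suppose that for some $b<\infty$, $\beta\ge0$, $\lambda>1$, and some inner product on $\mathbb R^d$ with norm $\|\cdot\|$,
$$\|R_T(f(\theta,\cdot))\|\le b(1+\|\theta\|)\log^\beta(2+T),\tag{9}$$
$$\langle\theta-\vartheta^*,\bar f(\theta)\rangle\le-\lambda\|\theta-\vartheta^*\|^2\tag{10}$$
for all $\theta$ and $T$. Then every solution of (1) satisfies $\|\vartheta(t)-\vartheta^*\|=O(\log^\beta t/t)$.

For $\bar f(\theta)=A\theta$, Lyapunov's theorem shows that (10) is equivalent to the condition in [16] that all eigenvalues of $A$ have real part below $-1$. The proof of Theorem 3.3 is in Appendix B.

*Proof of Theorem 3.1:* Call a solution *fast* if (7) fails, and put $g(t)=\int_0^ta(r)\,dr$. By Gronwall's inequality in reverse time, any two solutions satisfy
$$\|\vartheta(t)-\vartheta'(t)\|\ge\exp(-\ell g(t))\,\|\vartheta(0)-\vartheta'(0)\|.\tag{11}$$
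If $g$ is bounded, then at most one solution is fast.

Otherwise let $t_n=g^{-1}(n)$. Suppose that $t_{n+1}>\exp(2\ell)\,t_n$ for all large $n$. Then $\exp(-\ell n)\ge c\,t_n^{-1/2}$, and (11) again allows at most one fast solution.

In the remaining case there is an infinite set $\mathcal N$ of large integers with $t_{n+1}\le\exp(2\ell)\,t_n$. For $n\in\mathcal N$ and $u\in[0,1]$, define
$$\zeta_n(u)=\xi(g^{-1}(n+u)),\qquad\varepsilon_n=\sup_{t\ge t_n}\varepsilon(t),\qquad s_n=\varepsilon_n\frac{\Lambda(t_{n+1})}{t_{n+1}}.$$
If $\vartheta$ is fast, then $\theta_n(u)=\vartheta(g^{-1}(n+u))$ satisfies $\sup_u\|\theta_n(u)-\vartheta^*\|=O(s_n)$. A change of variables gives
$$\theta_n(u)-\theta_n(0)=\int_0^u\big[f(\theta_n(v),\zeta_n(v))+h(\zeta_n(v))\big]dv.$$
With (B3), this implies
$$\sup_{n\in\mathcal N}\ \sup_{0\le u\le1}\ \frac1{s_n}\Big\|\int_0^u\big[f(\vartheta^*,\zeta_n(v))+h(\zeta_n(v))\big]dv\Big\|<\infty.\tag{12}$$

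The set of $h$ satisfying (12) is either empty or a translate of the subspace on which the operators
$$h\mapsto s_n^{-1}\int_0^uh(\zeta_n(v))\,dv$$
are pointwise bounded. The curve $\zeta_n$ has length at most $Vt_{n+1}$, and centering a function at most doubles its $C^k$ norm. By Theorem 2.1, for some $u$ the corresponding operator on $\mathcal X$ has norm at least $c/\varepsilon_n$. Since $\varepsilon_n\to0$, the subspace is meagre by Banach–Steinhaus. ∎

*Proof of Theorem 3.2:* Put $g(t)=\kappa\int_0^t(1+r)^{-\rho}dr$, and define probability measures
$$\nu_s=\exp(-g(s))\,\pi+\int_0^sg'(r)\exp(g(r)-g(s))\,\delta_{\xi(r)}\,dr.$$
For $h\in\mathcal X$ we have $\gamma(s)=\exp(-g(s))\gamma(0)+(\nu_s-\pi)(h)$. The derivative of $(1+t)\vartheta(t)$ is $\gamma(t)$, and $\exp(-g)$ is integrable. Therefore
$$(1+t)\vartheta(t)=\mu_t(h)+O(1).\tag{13}$$

Consider $I=[s_0,s_0+2^j)\in\mathcal D_j$ with $s_0>0$. Apply Lemma 2.4 to the arc $\xi([s_0-2^j,s_0+2^j])$. For $s\in I$, the resulting function satisfies
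$$\nu_s(b)\le\exp\big(g(s_0-2^j)-g(s)\big)\le\exp\big(-\kappa2^j(1+2^n)^{-\rho}\big).$$
This is at most $p/2$ once $j\ge\rho n+C$. For large $n$ and $\rho n+C\le j\le n-1$, at least half of the intervals in $\mathcal D_j$ are therefore good, with $p/2$ in place of $p$.

Over this range, $\sum j^{-2\alpha}\ge c\,n^{1-2\alpha}$. Lemma 2.3 gives times $t_n\le2^n$ with $\|\mu_{t_n}\|_{-k}\ge c\Lambda(2^n)$, and $t_n\to\infty$ because $\|\mu_t\|_{-k}\le2t$. The functionals $\mu_{t_n}/(\varepsilon(t_n)\Lambda(t_n))$ thus have unbounded norms on $\mathcal X$. Banach–Steinhaus and (13) complete the proof. ∎

## IV. Examples

### A. Sinusoids and triangular waves

Let $m\ge2$, and take
$$\xi_i(t)=\cos(2\pi\omega_it),\qquad\omega_i=2^{(i-1)/m},\qquad1\le i\le m.$$
The ergodic law is a product of arcsine laws, so (B1) and (B2) hold with $k=m-1$ and $\alpha=0$. The next bound uses a standard small-divisor count in the manner of Rüssmann [15]. We include it to show that the lower bounds are sharp.

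**Proposition 4.1:** For this signal,
$$|R_T(h)|\le C\|h\|_{m-1}\sqrt{\log(2+T)},\qquad|R_T(h)|\le C\|h\|_m .$$
If $m=2$, the first bound holds for Lipschitz $h$, with its Lipschitz constant in place of $\|h\|_1$. It also holds with triangular waves in place of the cosines, for which the law is uniform on a square.

*Proof:* For $n\in\mathbb Z^m\setminus\{0\}$, the number $n\cdot\omega$ is a nonzero algebraic integer in $\mathbb Q(2^{1/m})$. Its field norm is a nonzero integer and its conjugates are $O(|n|_\infty)$. Hence $|n\cdot\omega|\ge c|n|_\infty^{1-m}$.

Write $h(\xi(t))=F(\omega t)$ with $F$ defined on the torus. In each case of the first bound, $F$ is continuous, and its $H^{m-1}$ seminorm is bounded by a multiple of the stated norm of $h$. Using Fejér means, we may assume that $F$ is a trigonometric polynomial. Cauchy–Schwarz gives
$$|R_T(h)|^2\le C|F|_{H^{m-1}}^2\sum_{n\ne0}|n|_\infty^{-2(m-1)}\min\{T,|n\cdot\omega|^{-1}\}^2.$$
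In the shell $2^l\le|n|_\infty<2^{l+1}$, the numbers $n\cdot\omega$ are separated from each other and from zero by $d_l=c2^{-l(m-1)}$. This shell contributes at most
$$Cd_l^2\sum_{i\ge1}\min\{T,(id_l)^{-1}\}^2\le C\min\{1,Td_l\}.$$
The sum over $l$ is at most $C\log(2+T)$. One more derivative supplies a factor $4^{-l}$ in each shell, which proves the second bound. ∎

Thus, among laws with a density on $\mathbb R^m$, $m\ge2$, a signal of bounded speed with bounded remainder for all of $C^k$ exists precisely when $k\ge m$.

Suppose now that $f$ satisfies (B3) and (10), and that $\|f(\theta,\cdot)\|_{m-1}\le b(1+\|\theta\|)$. These properties persist when $h\in\mathcal X$ is added, with $k=m-1$. Theorem 3.3 gives the error bound $O(\sqrt{\log t}/t)$ for all these fields. By Theorem 3.1, no other signal of bounded speed with the same law, and no other positive gain, guarantees a smaller order.

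### B. A two-dimensional law with bounded remainder

For Lipschitz functions, dimension two is not in itself an obstruction. The following construction removes just enough mass at each scale.

**Proposition 4.2:** For each $\alpha>0$ there is a planar signal satisfying (B1), for which the upper density in (B2), with $k=1$, is finite $\pi$-almost everywhere. For every Lipschitz $h$ and all large $T$, it satisfies
$$|R_T(h)|\le C\operatorname{Lip}(h)\times\begin{cases}(\log T)^{1/2-\alpha},&\alpha<1/2,\\ \log\log T,&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases}$$

For $\alpha<1/2$ this matches Corollary 2.5(i), and Theorem 3.3 then matches Theorem 3.1. For $\alpha>1/2$ the remainder is bounded, although the density bound implies that $\pi$ gives no mass to null sets of the gauge $r^2\log^\alpha(1/r)$. The power $1/2$ in Corollary 2.5(ii) is therefore optimal when $k=1$.

*Proof:* Let $\psi(i)$ be the base-two radical inverse of $i\ge0$. The symmetrized van der Corput sequence is $z_{2i}=\psi(i)$, $z_{2i+1}=1-\psi(i)$. Put
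$$D_N(v)=\#\{n<N:z_n<v\}-Nv.$$
Appendix C deduces from a theorem of Proinov that
$$2^{-j}\sum_{l=1}^{2^j}|D_N(l2^{-j})|\le C\sqrt{\min\{j,\log(2+N)\}},\qquad j\ge1.\tag{14}$$

Define
$$\Psi(v)=\sum_{j\ge1}j^{-1-\alpha}\,2^{-j}\lfloor2^jv\rfloor,\qquad\Gamma(s)=(1-\cos2\pi s,\ \sin2\pi s),$$
and let
$$\xi(n+s)=(1+\Psi(z_n))\,\Gamma(s),\qquad n=0,1,\dots,\quad0\le s\le1.$$
The signal runs through circles tangent at the origin, and is bounded and Lipschitz. Let $\pi$ be the law of $(1+\Psi(U))\Gamma(U')$, where $U,U'$ are independent and uniform on $[0,1]$.

Given $h$, the function $G(y)=\int_0^1h((1+y)\Gamma(s))\,ds$ has Lipschitz constant at most $2\operatorname{Lip}(h)$. For integers $N$, Stieltjes integration by parts gives
$$R_N(h)=\sum_{n<N}G(\Psi(z_n))-N\int_0^1G(\Psi(v))\,dv=-\int_{(0,1]}D_N\,d(G\circ\Psi).$$
We have $|d(G\circ\Psi)|\le\operatorname{Lip}(G)\,d\Psi$. The $j$th term of $\Psi$ places mass $j^{-1-\alpha}2^{-j}$ at each point $l2^{-j}$, $1\le l\le 2^j$. By (14),
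$$|R_N(h)|\le C\operatorname{Lip}(h)\sum_{j\ge1}j^{-1-\alpha}\sqrt{\min\{j,\log(2+N)\}}.$$
An incomplete circle adds at most $C\operatorname{Lip}(h)$. This proves the three bounds, and ergodicity follows by approximating continuous functions with Lipschitz ones.

It remains to check the density. If $v'-v\ge2^{-i}$ with $i\ge1$, then
$$\Psi(v')-\Psi(v)\ge2^{-i}\sum_{j\ge i}j^{-1-\alpha}\ge\alpha^{-1}2^{-i}i^{-\alpha}.$$
So $\Psi(U)$ lies in any interval of small length $r$ with probability $O(r\log^\alpha(1/r))$. The map $(y,s)\mapsto(1+y)\Gamma(s)$ is a diffeomorphism from $(-1,\infty)\times(0,1)$ onto the open right half-plane, which has full $\pi$-measure. At each point of that half-plane, it follows that $\pi(B(x,r))=O(r^2\log^\alpha(1/r))$. ∎

## V. Conclusions

The bounded remainder condition is automatic for periodic probing of a bounded field. For a probe of bounded speed with a density in $m\ge2$ dimensions, it cannot be guaranteed on $C^{m-1}$. Under the contraction condition (10), the resulting worst-case loss for QSA is a factor of order $\sqrt{\log t}$.

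Three questions remain open here.

(i) At the endpoint $k=1$, $\alpha=1/2$, the remainder is unbounded, but our lower and upper bounds are $\sqrt{\log\log T}$ and $\log\log T$.

(ii) The threshold $\alpha=1/2$ is shown to be sharp only for $k=1$.

(iii) Theorems 3.1 and 3.2 concern the basic and the uniformly averaged algorithms. They make no claim about other estimators, such as averages with tapered weights.

## Appendix

### A. Proof of Lemma 2.2

The matrix $A_i$ is skew-symmetric, with $\|A_i\|=\|\nabla^k\phi_i\|\le1$. Hence
$$(\mathrm{Id}+\sigma_iA_i)^{\mathsf T}(\mathrm{Id}+\sigma_iA_i)=\mathrm{Id}+\sigma_i^2A_i^{\mathsf T}A_i.$$
Any product of distinct factors therefore has norm at most $\prod_i(1+\sigma_i^2)^{1/2}\le\exp(1/2)<2$.

Write the first row of $P_j$ as $(p_j,y_j^{\mathsf T})$, so that $p_j=e^{\mathsf T}P_je$. Multiplication on the right by $\mathrm{Id}+\sigma_jA_j$ gives $y_j=y_{j-1}+\sigma_jp_{j-1}\nabla^k\phi_j$. Consequently,
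$$\Big\|\sum_{j\in J}\sigma_jp_{j-1}\nabla^k\phi_j\Big\|=\|y_{\max J}\|\le2.\tag{15}$$

Next, let $\partial$ be a coordinate derivative of order $l$, with $1\le l\le k$. Leibniz's rule expresses $\partial P_{j-1}$ as a sum over the $l$-tuples of factors on which the derivatives fall. A factor of index $i$ that receives $l'\ge1$ derivatives has norm at most $\sigma_ir_i^{-l'}$, by (4). The norms of the undifferentiated factors have product at most 2.

Put $q=2^{-1/k}$. Since $\sigma_i\le1$ and $r_j\le q^{j-i}r_i$ for $i<j$,
$$|\partial p_{j-1}|\le2\Big(\sum_{i<j}\frac{\sigma_i}{r_i}\Big)\Big(\sum_{i<j}\frac1{r_i}\Big)^{l-1}\le Cr_j^{-l}\sum_{i<j}\sigma_iq^{j-i}.\tag{16}$$

In $\nabla^kH$, the terms with all derivatives on $\phi_j$ sum to the vector in (15). Each other term has $l\ge1$ derivatives on $p_{j-1}$, and a derivative of $\phi_j$ bounded by $r_j^l$. By (16) and Cauchy–Schwarz, these terms total at most
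$$C\sum_{i<j}\sigma_i\sigma_jq^{j-i}\le\frac{Cq}{1-q}.$$
Finally, for $0\le l<k$, the same estimates give $\|\nabla^lH\|\le C\sum_jr_j^{k-l}\le C$. ∎

### B. Proof of Theorem 3.3

Translate so that $\vartheta^*=0$, and put $\theta(u)=\vartheta(\exp(u)-1)$. All norms on $\mathbb R^d$ are equivalent, so (B3) holds for the given norm with some $\ell$.

Fix $\tau\in(0,1]$ and $s\ge0$, and write $x=\theta(s)$. For $0\le v\le\tau$, let $t_0=\exp(s)-1$ and $t_1=\exp(s+v)-1$. Integration by parts and (9) give
$$\Big\|\int_{t_0}^{t_1}\frac{f(x,\xi(t))-\bar f(x)}{1+t}\,dt\Big\|\le d_s(1+\|x\|),\qquad d_s=C(1+s)^\beta\exp(-s).$$
It follows that
$$\|\theta(s+v)-x-v\bar f(x)\|\le d_s(1+\|x\|)+\ell\int_0^v\|\theta(s+u)-x\|\,du.\tag{17}$$
Since $\|\bar f(x)\|\le\ell\|x\|$, Gronwall's inequality yields
$$\|\theta(s+v)-x\|\le C\big(\tau\|x\|+d_s(1+\|x\|)\big).$$
By (10), we also have $\|x+\tau\bar f(x)\|\le(1-\lambda\tau+\ell^2\tau^2/2)\|x\|$. Substituting in (17) gives
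$$\|\theta(s+\tau)\|\le(1-\lambda\tau+C\tau^2+Cd_s)\|\theta(s)\|+Cd_s,$$
with $C$ independent of $\tau$ and $s$.

Fix $\lambda'\in(1,\lambda)$ and choose $\tau$ small. For all large $s$,
$$\|\theta(s+\tau)\|\le\exp(-\lambda'\tau)\|\theta(s)\|+Cd_s.$$
Because $\lambda'>1$, iteration gives $\|\theta(s)\|=O(d_s)$, which is the claim. ∎

### C. Proof of (14)

We use the known estimate for the symmetrized van der Corput sequence,
$$\Big(\int_0^1D_N(v)^2\,dv\Big)^{1/2}\le C\sqrt{\log(2+N)}.$$
See Proinov [13], or [7, Theorem 1] with $p=2$.

The total variation of $D_N$ is at most $2N$. If $N\le2^{j+1}$, the left side of (14) therefore differs from $\int_0^1|D_N|$ by at most 4. This proves (14) in that range.

For larger $N$, let $N'$ be its residue modulo $2^{j+1}$, and fix $v=l2^{-j}$. The indicators of $\psi(i)<v$ and of $\psi(i)\ge1-v$ are periodic in $i$ with period $2^j$. Each equals one exactly $l$ times per period.

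Replacing the condition $1-\psi(i)<v$ by $\psi(i)\ge1-v$ changes any count by at most one, since the values $\psi(i)$ are distinct. After this replacement, complete blocks of $2^{j+1}$ terms contribute zero to the discrepancy. Hence $|D_N(v)-D_{N'}(v)|\le2$, and the first case bounds the left side of (14) by $C\sqrt j$. ∎

## References

[1] A. Bernstein, Y. Chen, M. Colombino, E. Dall'Anese, P. Mehta, and S. Meyn. Optimal rate of convergence for quasi-stochastic approximation. arXiv:1903.07228, 2019.

[2] B. Borda. Bounded error uniformity of the linear flow on the torus. arXiv:1803.06968, 2018.

[3] S. Chen, A. Devraj, A. Bernstein, and S. Meyn. Accelerating optimization and reinforcement learning with quasi-stochastic approximation. arXiv:2009.14431, 2020.

[4] M. Drmota. Irregularities of continuous distributions. *Ann. Inst. Fourier*, 39(3):501–527, 1989.

[5] C. Graham. Irregularity of distribution in Wasserstein distance. arXiv:1910.14181, 2019.

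[6] G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, volume 2, pages 79–94, 1981.

[7] R. Kritzinger and F. Pillichshammer. $L_p$-discrepancy of the symmetrized van der Corput sequence. arXiv:1501.02552, 2015.

[8] C. K. Lauand and S. Meyn. Extremely fast convergence rates for extremum seeking control with Polyak-Ruppert averaging. arXiv:2206.00814, 2022.

[9] C. K. Lauand and S. Meyn. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371, 2022.

[10] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

[11] A. B. Owen and Z. Pan. Where are the logs? arXiv:2110.06420, 2021.

[12] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4):838–855, 1992.

[13] P. D. Proinov. Symmetrization of the van der Corput generalized sequences. *Proc. Japan Acad. Ser. A Math. Sci.*, 64:159–162, 1988.

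[14] K. F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[15] H. Rüssmann. On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. In *Dynamical Systems, Theory and Applications*, Lecture Notes in Physics 38, pages 598–624. Springer, 1975.

[16] D. Shirodkar and S. Meyn. Quasi stochastic approximation. In *Proc. American Control Conference*, 2011.
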